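# Adaptive perceptual adjustment queries and dimension-free rates for low-rank metric learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, McRae, Wang, Davenport and Pananjady showed that a well-conditioned Mahalanobis metric of rank $r>8$ in dimension $d$ can be learned from $N$ noisy perceptual adjustment queries (PAQs) with Frobenius error of order $r^{3/2}(d/N)^{1/3}$. We determine what is possible when the query directions are chosen adaptively. For every rank and spectrum, an algorithm with $O(\log 2d)$ rounds attains error of order $s\,(\operatorname{tr}\sqrt{\Sigma^\star})^2/\sqrt N$, where $s$ is the relative noise level, plus a remainder that decays exponentially in $N$. The leading term does not involve $d$ and is locally minimax optimal at every metric. The exponent of the remainder is also optimal up to a constant. At a fixed noise level, relative error $\varepsilon$ on well-conditioned metrics therefore costs $\Theta(r^3/\varepsilon^2+r^2d\log(1/\varepsilon))$ queries. For $3\le r\le d/2$, every nonadaptive method needs $\Omega(r^2d/\varepsilon^2)$.

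## 1 Introduction

How much does it help to hear one answer before asking the next question? We study this for the perceptual adjustment query (PAQ) of Xu et al. [1]. A user sees a reference item and a slider that deforms it along a direction in feature space. The user stops the slider where the item ceases to look similar to the reference. From many such responses, one estimates the low-rank matrix $\Sigma^\star$ that describes the user's notion of similarity.

The method of [1] draws all directions in advance from a standard Gaussian distribution. Its authors leave two problems open: finding the optimal error rate, and selecting more informative directions. We treat them together:

> *How accurately can a low-rank metric be learned from $N$ PAQs when each direction may depend on the earlier responses?*

The answer rests on the fact that PAQ noise is multiplicative. A direction along which the metric is small is measured with a proportionally small error. A learner who steers toward such directions can locate the range of $\Sigma^\star$ at a geometric rate, and then spend the remaining queries in $r$ dimensions.

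### 1.1 Do adaptive queries improve upon random ones? A vignette

Suppose that $\Sigma^\star$ has $r$ nonzero eigenvalues of order one, that the noise level is fixed, and that $N\gtrsim r^2d$. Constants are omitted in the table.

| Method | Frobenius error | Queries for relative error $\varepsilon$ |
|---|---|---|
| Upper bound of [1], $r>8$ | $r^{3/2}(d/N)^{1/3}$ | $r^3d/\varepsilon^3$ |
| Lower bound for all nonadaptive methods, $3\le r\le d/2$ | $r^{3/2}(d/N)^{1/2}$ | $r^2d/\varepsilon^2$ |
| Our adaptive upper and lower bounds, all $r$ | $r^2/\sqrt N+\sqrt r\,e^{-\Theta(N/(r^2d))}$ | $r^3/\varepsilon^2+r^2d\log(1/\varepsilon)$ |

The second row, proved in Theorem 2(c), limits every estimator that uses the queries of [1]. For large $N$, the third row is smaller by a factor $\sqrt{d/r}$.

### 1.2 Our contributions and organization

Section 2 sets up the model, and Section 3 presents the algorithm. Section 4 states an error bound that is never worse than the main theorem of [1], up to a constant. It requires neither $r>8$ nor a bounded condition number, and its leading term is free of $d$. The same section gives matching lower bounds for adaptive strategies. The main step there shows that, on average, a query reveals only $O(\log(1+1/(s^2r)))$ nats about a random subspace. Section 5 discusses limitations, and Sections 6–9 contain the proofs.

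### 1.3 Related work

**Metric learning.** To our knowledge, [1] is the best published guarantee for low-rank metric learning from PAQs. We take from it the model, the least-squares criterion, and the averaging of repeated responses. Rank-one updates driven by a log-determinant potential were used for metric learning by Davis et al. [2]. We use such updates to prove a lower bound.

**Statistical techniques.** Our pilot estimator follows work on trace minimization from rank-one measurements [3, 4, 5] and Mendelson's small-ball method [6]. We refine it by a standard one-step correction, truncated as in Fan, Wang and Zhu [7]. Repeated whitening appears in the private covariance estimator of Kamath et al. [8]. Queries along sums and differences of eigenvectors, and log-determinant potentials, are used in bandit PCA [9, 10].

**Adaptive measurements.** The closest analogues are in quantum tomography. Gill and Massar [11] combined a trace bound on Fisher information with the van Trees inequality [12] and two-stage designs. Our leading term has the same origin as their bound. Recent lower bounds for adaptive tomography also use Fisher information [13, 14], and the algorithms of [15, 16] refine small eigenspaces over several rounds. Those works observe discrete measurement outcomes, and their results do not apply to PAQs.

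### 1.4 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ hides such a constant. Numbered constants are fixed. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $|\cdot|$ for the norm of a Euclidean space. We set $a\wedge b=\min\{a,b\}$. The projection of $x\in[-\infty,\infty]$ onto $[-\tau,\tau]$ is $[x]_\tau$.

## 2 Formal model

### 2.1 The metric and the queries

The unknown is a nonzero positive semidefinite (PSD) matrix $\Sigma^\star\in\mathbb R^{d\times d}$ of rank at most $r$, where $1\le r\le d$. Its eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$. For a PSD matrix $\Sigma$, put $S(\Sigma)=\operatorname{tr}\sqrt\Sigma$, and abbreviate
$$S=S(\Sigma^\star)=\sum_{i\le r}\sqrt{\sigma_i}.$$

As in [1], a query vector $a\ne0$ produces a response $\gamma$ with
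$$\gamma^2=\frac{y+\eta}{a^\top\Sigma^\star a},$$
where $y>0$ is a known boundary value and $\eta\ge-y$ is noise. If $a^\top\Sigma^\star a=0$, the user never perceives a difference, and we set $\gamma=\infty$. We use the conventions $1/\infty=0$ and $1/0=\infty$.

A *strategy* makes at most $N$ queries and returns an estimate $\widehat\Sigma$. Each query may depend on internal randomness and on earlier responses. The strategy is *nonadaptive* if its queries do not depend on the responses.

### 2.2 Noise model

**Assumption 1 (Sub-Gaussian noise).** The noise variables are i.i.d., and each is independent of its own query and of the past. For a known $s>0$, the relative noise $\zeta=\eta/y$ satisfies $\mathbb Ee^{u\zeta}\le e^{s^2u^2/2}$ for all $u\in\mathbb R$.

In [1], the noise is centered and $0\le y+\eta\le y^\uparrow$. By Hoeffding's lemma, this implies Assumption 1 with $s=y^\uparrow/(2y)$. Our exponents involve the quantity
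$$\kappa=\log\Big(1+\frac1{s^2r}\Big).$$

## 3 Methodology

### 3.1 Statistical estimation within one round

If we ask a query $a$ a total of $m$ times and average $\gamma^2/y$, we obtain the *averaged response*
$$z=\frac{1+\bar\zeta}{a^\top\Sigma^\star a}.$$
The averaged noise $\bar\zeta$ is sub-Gaussian with variance proxy $s^2/m$.

A round takes a matrix $W\succ0$ and estimates $M=W^{-1/2}\Sigma^\star W^{-1/2}$. Let $n=C_1rd$ and $\omega=2s/\sqrt m$. Draw independent vectors $g_1,\dots,g_{2n}\sim\mathcal N(0,I_d)$, and ask each query $W^{-1/2}g_i$ a total of $m$ times. This gives $z_i=(1+\bar\zeta_i)/g_i^\top Mg_i$.

The first half of the data gives a pilot estimate and a scale:
$$\widetilde M\in\arg\min\Big\{\operatorname{tr}X:\ X\succeq0,\ \frac1n\sum_{i=1}^n(1-z_i\,g_i^\top Xg_i)^2\le\omega^2\Big\},\qquad T=2\operatorname{tr}\widetilde M.\tag{1}$$
The second half corrects the pilot so that it is accurate in operator norm:
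$$\widehat M=\widetilde M+\frac1{2n}\sum_{i=n+1}^{2n}\Big[\frac1{z_i}-g_i^\top\widetilde Mg_i\Big]_\tau(g_ig_i^\top-I),\qquad\tau=\sqrt r\,\omega T.\tag{2}$$

### 3.2 Algorithm

Given a number of rounds $K$, set
$$m=\Big\lfloor\frac N{4Kn}\Big\rfloor,\qquad\rho=\sqrt{\frac{C_0Ks^2r^2d}{N}}.$$

**Step 1: Locating the range via repeated whitening.** Start from $W_0=I$. For $k=1,\dots,K$, run a round with input $W_{k-1}$, and call its output $\widehat M_k$. Then set
$$\widehat\Sigma_k=W_{k-1}^{1/2}\widehat M_kW_{k-1}^{1/2},\qquad\lambda_k=\rho^kT_1/r,\qquad W_k=\widehat\Sigma_k+\lambda_kI,$$
where $T_1$ is the value of $T$ in the first round. This step uses $2nmK\le N/2$ queries.

**Step 2: Estimation on the range via weighted allocation.** Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W=W_K$, with orthonormal eigenvectors $e_1,\dots,e_d$. Put $S_W=\sum_{i\le r}\sqrt{w_i}$. For $1\le i\le j\le r$, define
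$$a_{ij}^\pm=\frac{e_i}{\sqrt{w_i}}\pm\frac{e_j}{\sqrt{w_j}},\qquad m_{ij}=\Big\lceil\frac{N\sqrt{w_iw_j}}{8S_W^2}\Big\rceil.$$
This is Neyman's allocation: each entry is sampled in proportion to its noise level.

Ask each nonzero $a_{ij}^\pm$ a total of $m_{ij}$ times. From the averaged response $z_{ij}^\pm$, form $\hat q_{ij}^\pm=(1/z_{ij}^\pm)\wedge8$, and set $\hat q_{ii}^-=0$. Let $\overline\Sigma$ be the symmetric matrix supported on $\operatorname{span}(e_1,\dots,e_r)$ with
$$e_i^\top\overline\Sigma e_j=\tfrac14\sqrt{w_iw_j}\,(\hat q_{ij}^+-\hat q_{ij}^-).$$

**Final algorithm.** Run both steps, and return the projection $\widehat\Sigma$ of $\overline\Sigma$ onto the PSD cone. If a program (1) is infeasible or some $W_k$ is not positive definite, return zero.

**Practical considerations.** The computation consists of $K$ semidefinite programs and standard linear algebra. The algorithm uses the upper bounds $r$ and $s$, but no information about the nonzero eigenvalues. All queries in a round can be posed in parallel.

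## 4 Theoretical results

We first state the error bound for a general number of rounds.

**Theorem 1.** *There are absolute constants $C_0,C_1,C$ with the following property. Suppose that Assumption 1 holds, $K\ge1$, and $N\ge C_0K(1+s^2r)rd$. Then the algorithm makes at most $N$ queries. For every $0<t\le3d$, with probability at least $1-e^{-t}-Ke^{-7d}$,*
$$\|\widehat\Sigma-\Sigma^\star\|_F\le C\,\frac{s\,S\,(S+\sqrt{\sigma_1t})}{\sqrt N}+C\,\frac{\operatorname{tr}\Sigma^\star}{\sqrt r}\Big(\frac{C_0Ks^2r^2d}N\Big)^{K/4}.\tag{3}$$

The proof is in Section 6. Choosing $K$ as in Section 7 gives our main bound.

**Corollary 1.** *Suppose that Assumption 1 holds and $N\ge24C_0rd$. There is a strategy with $O(\log2d)$ rounds such that, for every $0<t\le3d$, with probability at least $1-2e^{-t}$,*
$$\|\widehat\Sigma-\Sigma^\star\|_F\le C\,\frac{s\,S\,(S+\sqrt{\sigma_1t})}{\sqrt N}+C\,s\operatorname{tr}(\Sigma^\star)\sqrt{\frac{rd}N}\,\exp\Big(-\frac{c\,\kappa N}{rd}\Big).\tag{4}$$

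The next theorem, proved in Section 8, shows that both terms are needed and that adaptivity is essential.

**Theorem 2.** *Let $0<s\le1$. There is a bounded noise law satisfying Assumption 1 for which the following hold for every $N\ge1$ and every strategy.*

*(a) For every nonzero PSD matrix $\Sigma_0$ of rank at most $r$, there is a $\Sigma^\star$ with $\frac12\Sigma_0\preceq\Sigma^\star\preceq\frac32\Sigma_0$ such that, with probability at least $1/2$,*
$$\|\widehat\Sigma-\Sigma^\star\|_F\ge c\,S(\Sigma_0)^2\Big(\frac s{\sqrt N}\wedge r^{-3/2}\Big).$$

*(b) If $r\le d/2$, there is a rank-$r$ orthogonal projector $\Sigma^\star$ such that, with probability at least $1/2$,*
$$\|\widehat\Sigma-\Sigma^\star\|_F\ge\frac{\sqrt r}{12}\exp\Big(-\frac{C\kappa N}{rd}\Big).$$

*(c) If $3\le r\le d/2$ and the strategy is nonadaptive, there is a rank-$r$ matrix $\Sigma^\star$ with nonzero eigenvalues in $[\frac12,1]$ such that, with probability at least $1/2$,*
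$$\|\widehat\Sigma-\Sigma^\star\|_F\ge c\,\big(s\,r^{3/2}\sqrt{d/N}\wedge\sqrt r\big).$$

Let $\mathcal R_N$ be the infimum of the errors that a strategy can guarantee with probability at least $0.9$. The guarantee must hold for all $\Sigma^\star$ of rank at most $r$ with $\sigma_1\le1$, and for all noise laws satisfying Assumption 1.

**Corollary 2.** *For $0<s\le1$, $1\le r\le d$ and $N\ge24C_0rd$,*
$$\Big(\frac{sr^2}{\sqrt N}\wedge\sqrt r\Big)+\sqrt r\,e^{-C\kappa N/(rd)}\ \lesssim\ \mathcal R_N\ \lesssim\ \Big(\frac{sr^2}{\sqrt N}\wedge\sqrt r\Big)+\sqrt r\,e^{-c\kappa N/(rd)}.$$

The proof is in Section 9. We now comment on these bounds.

**Comparison with the earlier guarantee.** Let $\Sigma^\star$ have rank exactly $r$, and let $\mu_y$ be the median of $y+\eta$. For every choice of its tuning parameters, the bound in [1, Theorem 1] is at least a constant multiple of
$$\Big(\frac{y^\uparrow}{\mu_y}\Big)^2\,\frac{\operatorname{tr}\Sigma^\star}{r\sigma_r}\,\operatorname{tr}(\Sigma^\star)\sqrt{\frac{rd}N}.$$
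Take $s=y^\uparrow/(2y)$ and $t=d$, which matches the confidence level there. Since $S^2\le r\operatorname{tr}\Sigma^\star$, the right side of (4) is at most $Cs\operatorname{tr}(\Sigma^\star)\sqrt{rd/N}$. Also $\mu_y\le y^\uparrow\wedge2y$ and $r\sigma_r\le\operatorname{tr}\Sigma^\star$. Thus (4) is never worse, up to a constant.

**Error rates and noise regimes.** When $s^2r\ge1$, we have $\kappa\asymp1/(s^2r)$, and the remainder halves every $\Theta(s^2r^2d)$ queries. When $s^2r\ll1$, it shrinks by a factor $s^2r$ every $\Theta(rd)$ queries. Theorem 2(b) shows that both speeds are optimal.

**Sample complexity.** Fix $s\in(0,1]$, so that $\kappa\asymp1/r$. For $\varepsilon\le c$, Corollary 2 and Theorem 2 show that error $\varepsilon\sqrt r$ requires, and is attained with,
$$N\asymp\frac{r^3}{\varepsilon^2}+r^2d\log\frac1\varepsilon.$$
For $r>d/2$, the first summand dominates, so Theorem 2(a) suffices.

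**Dependence on the spectrum.** Once $N\ge C(1+s^2r)rd\log(2d)$, the bound (4) at constant confidence is $O(sS^2/\sqrt N)$. By Theorem 2(a), this cannot be improved even by a strategy that is told $\Sigma^\star$ up to constant factors in the semidefinite order. If $\sigma_i\lesssim i^{-\alpha}$ for a fixed $\alpha>2$, this error is $O(s/\sqrt N)$, whatever the rank and dimension.

**Scale equivariance.** Rescaling $(\Sigma^\star,y,\eta)$ by a common factor leaves $s$ unchanged and multiplies (3) and (4) by that factor.

## 5 Discussion

With adaptive PAQs, the ambient dimension affects only the cost of locating the range of the metric. After that, the error is governed by $\operatorname{tr}\sqrt{\Sigma^\star}$.

The dimension-free rate uses two features of the model of [1]: the metric has exactly low rank, and the slider has unlimited range. Later rounds of Step 1 use directions near the kernel, along which the slider travels far. We do not determine the optimal rates for approximately low-rank metrics or bounded sliders. Our constants are not optimized, and the lower bounds are stated for $s\le1$.

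## 6 Proof of Theorem 1

The proof rests on two propositions, one for each step of the algorithm.

**Proposition 1.** *There are an integer $C_1$ and a constant $C_2\ge1$ such that the following holds. If $C_2\omega\sqrt r\le1$, then for every fixed $W\succ0$, with probability at least $1-e^{-7d}$,*
$$\operatorname{tr}M\le T\le2\operatorname{tr}M\qquad\text{and}\qquad\|\widehat M-M\|_{\rm op}\le C_2\,\omega\operatorname{tr}(M)/\sqrt r.$$

**Proposition 2.** *Let $N\ge8r^2$ and $0<\lambda\le2\sigma_1$. Suppose that a fixed matrix $W$ satisfies*
$$\tfrac12(\Sigma^\star+\lambda I)\preceq W\preceq\tfrac32(\Sigma^\star+\lambda I).\tag{5}$$
*Then, with probability at least $1-e^{-t}$, the output of Step 2 satisfies*
$$\|\overline\Sigma-\Sigma^\star\|_F\lesssim\frac s{\sqrt N}(S+r\sqrt\lambda)\big(S+r\sqrt\lambda+\sqrt{\sigma_1t}\big)+\sqrt{\lambda\operatorname{tr}\Sigma^\star}.$$

They are proved in Sections 6.1 and 6.2. We now deduce the theorem.

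Take $C_0=1152\,C_1C_2^2$. Step 2 uses at most $2\sum_{i\le j}m_{ij}\le N/4+r(r+1)\le N/2$ queries, so the total is at most $N$. Moreover, $\rho<1$ and $m\ge N/(8Kn)$. Hence $\omega^2r\le32C_1\rho^2/C_0$, that is, $C_2\omega\sqrt r\le\rho/6$.

Let $M_k=W_{k-1}^{-1/2}\Sigma^\star W_{k-1}^{-1/2}$, and apply Proposition 1 conditionally on the earlier rounds. With probability at least $1-Ke^{-7d}$, we have $\operatorname{tr}\Sigma^\star\le T_1\le2\operatorname{tr}\Sigma^\star$, and every round that is run satisfies
$$\|\widehat M_k-M_k\|_{\rm op}\le\frac{\rho}{6r}\operatorname{tr}M_k.$$
On this event, we claim that
$$\pm(\widehat\Sigma_k-\Sigma^\star)\preceq\tfrac12(\rho\Sigma^\star+\lambda_kI),\qquad k=1,\dots,K.\tag{6}$$

For $k=1$, this follows from $\rho\operatorname{tr}(\Sigma^\star)/(6r)\le\lambda_1/2$. If (6) holds for $k$, then $(W_k,\lambda_k)$ satisfies (5). In particular, $W_k\succ0$ and $M_{k+1}\preceq2I$. Since $M_{k+1}$ has rank at most $r$, its trace is at most $2r$. Therefore
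$$\pm(\widehat\Sigma_{k+1}-\Sigma^\star)\preceq\frac\rho3W_k\preceq\frac\rho2(\Sigma^\star+\lambda_kI),$$
which is (6) for $k+1$.

We now apply Proposition 2 conditionally on Step 1, with $\lambda=\lambda_K\le2\rho^K\operatorname{tr}(\Sigma^\star)/r\le2\sigma_1$. Using $t\le3d$ and $s^2r^2d\le N$, the terms involving $\lambda$ contribute at most a constant times
$$\frac s{\sqrt N}\big(r^2\lambda+r\sqrt{\lambda\sigma_1t}\big)+\sqrt{\lambda\operatorname{tr}\Sigma^\star}\lesssim\Big(s\sqrt{\frac{rd}N}+\frac1{\sqrt r}\Big)\rho^{K/2}\operatorname{tr}\Sigma^\star\lesssim\frac{\operatorname{tr}\Sigma^\star}{\sqrt r}\rho^{K/2}.$$
Projection onto the PSD cone does not increase the error. This proves (3). ∎

### 6.1 Proof of Proposition 1

For a symmetric matrix $U$ and $g\sim\mathcal N(0,I_d)$, define
$$\|U\|_{\mathsf g}^2=\mathbb E(g^\top Ug)^2=2\|U\|_F^2+(\operatorname{tr}U)^2.$$
The following lemma, proved in Section 6.1.1, controls the pilot.

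**Lemma 1.** *If $C_1$ is large enough and $\omega\le1/60$, then with probability at least $1-\frac12e^{-7d}$, the program (1) is feasible, $\operatorname{tr}\widetilde M\le\operatorname{tr}M$, and $\|\widetilde M-M\|_{\mathsf g}\lesssim\omega\operatorname{tr}M$.*

Condition on a first half of the data for which this holds. For $C_2$ large enough, $|\operatorname{tr}(\widetilde M-M)|\le\frac12\operatorname{tr}M$, which gives the claim about $T$. Note also that $\tau\le T$.

**Step 1: linearize the residual.** For a fresh pair $(g,\bar\zeta)$, put $q=g^\top Mg$, $\Delta=M-\widetilde M$, and
$$R=\frac q{1+\bar\zeta}-g^\top\widetilde Mg,\qquad R^0=g^\top\Delta g-q\bar\zeta.$$
The Gaussian fourth-moment formula gives $\mathbb E[R^0(gg^\top-I)]=2\Delta$. The moment bounds in Appendix A.1 give $\|R^0\|_{L^8}\lesssim\omega T$.

If $|\bar\zeta|\le\frac12$, then $|R-R^0|=q\bar\zeta^2/(1+\bar\zeta)\le2q\bar\zeta^2$. Otherwise, $|[R]_\tau-[R^0]_\tau|\le2\tau\le8\tau\bar\zeta^2$. Since $|[x]_\tau-x|\le x^2/\tau$, in both cases
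$$|[R]_\tau-R^0|\le(2q+8\tau)\bar\zeta^2+(R^0)^2/\tau.$$
Consequently,
$$\|[R]_\tau-R^0\|_{L^4}\lesssim\omega^2T+\omega^2T^2/\tau\lesssim\omega T/\sqrt r.\tag{7}$$

**Step 2: bound the bias and the fluctuation.** For a unit vector $v$, Cauchy–Schwarz and (7) give
$$|v^\top(\mathbb E\widehat M-M)v|=\tfrac12\big|\mathbb E\big[([R]_\tau-R^0)((g^\top v)^2-1)\big]\big|\lesssim\omega T/\sqrt r.$$
Inequality (7) also gives $\|[R]_\tau\|_{L^4}\lesssim\omega T$. We apply Lemma 5 of the appendix with $t=11d$. With probability at least $1-\frac12e^{-7d}$,
$$\|\widehat M-\mathbb E\widehat M\|_{\rm op}\lesssim\omega T\sqrt{d/n}+\tau d/n\lesssim\omega T/\sqrt r.$$
Adding the two bounds proves the proposition. ∎

#### 6.1.1 Proof of Lemma 1

**Feasibility and the error cone.** The residuals of $X=M$ in (1) are $-\bar\zeta_i$. By Lemma 4 of the appendix with $t=n/2$, we have $\sum_{i\le n}\bar\zeta_i^2\le n\omega^2$ with probability at least $1-e^{-n/2}$. On this event $M$ is feasible, so $U=\widetilde M-M$ satisfies $\operatorname{tr}U\le0$ and
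$$\sum_{i\le n}z_i^2(g_i^\top Ug_i)^2\le4n\omega^2.\tag{8}$$

Let $U_2$ be the compression of $U$ to $\ker M$, and let $U_1=U-U_2$. Then $U_2\succeq0$, and $U_1$ has rank at most $2r$. Thus $\|U_2\|_*=\operatorname{tr}U_2\le-\operatorname{tr}U_1\le\|U_1\|_*$. It follows that
$$\|U\|_*\le2\sqrt{2r}\,\|U\|_F\le2\sqrt r\,\|U\|_{\mathsf g}.$$

**A small-ball bound.** Let $\mathcal U$ be the set of symmetric $V$ with $\|V\|_{\mathsf g}=1$ and $\|V\|_*\le2\sqrt r$. For $V\in\mathcal U$, hypercontractivity gives $\mathbb E(g^\top Vg)^4\le81$. The Paley–Zygmund inequality then gives $\mathbb P(|g^\top Vg|\ge\frac12)\ge1/144$.

Let $\chi(x)=(4|x|-1)_+\wedge1$, and let $\epsilon_i$ be independent random signs. Symmetrization, contraction and Lemma 5 yield
$$\mathbb E\sup_{V\in\mathcal U}\Big(\mathbb E\chi(g^\top Vg)-\frac1n\sum_{i\le n}\chi(g_i^\top Vg_i)\Big)\lesssim\sqrt r\;\mathbb E\Big\|\frac1n\sum_{i\le n}\epsilon_ig_ig_i^\top\Big\|_{\rm op}\lesssim\sqrt{\frac{rd}n}.$$
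Take $C_1$ large and apply the bounded differences inequality. With probability at least $1-e^{-cn}$, every $V\in\mathcal U$ has at least $n/200$ indices with $|g_i^\top Vg_i|\ge\frac14$.

**Discarding small responses.** By the Markov and Hoeffding inequalities, with probability at least $1-e^{-cn}$, at most $n/800$ indices have $g_i^\top Mg_i>1000\operatorname{tr}M$. At most $4n\omega^2\le n/800$ indices have $|\bar\zeta_i|>\frac12$. Hence at least $n/400$ indices satisfy
$$z_i\,|g_i^\top Ug_i|\ge\frac{\|U\|_{\mathsf g}}{8000\operatorname{tr}M}.$$
Comparing with (8) gives $\|U\|_{\mathsf g}\lesssim\omega\operatorname{tr}M$. For large $C_1$, the total failure probability is at most $\frac12e^{-7d}$. ∎

### 6.2 Proof of Proposition 2

Let $P$ be the projector onto $\operatorname{span}(e_1,\dots,e_r)$. By (5), we have $\Sigma^\star\preceq2W$ and $w_i\le\frac32(\sigma_i+\lambda)$. In particular,
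$$S_W\lesssim S+r\sqrt\lambda,\qquad w_1\lesssim\sigma_1,\qquad\|(I-P)\Sigma^\star(I-P)\|_{\rm op}\le3\lambda.$$

**Error outside the subspace.** The last inequality gives
$$\|\Sigma^\star-P\Sigma^\star P\|_F^2\le2\|\Sigma^\star(I-P)\|_F^2\le2\|\sqrt{\Sigma^\star}\|_F^2\,\|\sqrt{\Sigma^\star}(I-P)\|_{\rm op}^2\le6\lambda\operatorname{tr}\Sigma^\star.$$

**Error inside the subspace.** For each query $a=a_{ij}^\pm$, the value $q=a^\top\Sigma^\star a$ is at most $2a^\top Wa\le8$. We claim that $|\hat q-q|\le8|\bar\zeta|$. There are three cases.

- If $q=0$, then $\hat q=0$.
- If $q>0$ and $1/z\le8$, then $|\hat q-q|=|\bar\zeta|/z\le8|\bar\zeta|$.
- If $1/z>8$, then $q>8(1+\bar\zeta)$, so $0\le8-q\le8|\bar\zeta|$.

By polarization,
$$\|\overline\Sigma-P\Sigma^\star P\|_F^2\le16\sum_{i\le j}\sum_\pm w_iw_j(\bar\zeta_{ij}^\pm)^2,$$
where $\bar\zeta_{ii}^-=0$. The variables $\sqrt{w_iw_j}\,\bar\zeta_{ij}^\pm$ are independent and sub-Gaussian, with variance proxies
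$$s^2w_iw_j/m_{ij}\le8s^2S_W^2\sqrt{w_iw_j}/N.$$
These proxies have sum at most $16s^2S_W^4/N$ and maximum at most $8s^2S_W^2w_1/N$. By Lemma 4, with probability at least $1-e^{-t}$,
$$\|\overline\Sigma-P\Sigma^\star P\|_F\lesssim s\,S_W(S_W+\sqrt{w_1t})/\sqrt N.$$
The triangle inequality completes the proof. ∎

## 7 Proof of Corollary 1

Set $K_0=\lfloor N/(3C_0(1+s^2r)rd)\rfloor$. We distinguish two cases.

### 7.1 Case 1: large budget

Suppose that $K_0\ge4$. Run the algorithm with $K=K_0\wedge(4+\lceil16\log d\rceil)$. Theorem 1 applies, and $Ke^{-7d}\le e^{-3d}\le e^{-t}$. Moreover,
$$\rho^2\le\frac{s^2r}{3(1+s^2r)}\le e^{-1-\kappa}.$$
Since $K/2\ge1+K/4$, the second term of (3) is at most a constant times
$$\frac{\operatorname{tr}\Sigma^\star}{\sqrt r}\,\rho\,e^{-K(1+\kappa)/8}\lesssim s\operatorname{tr}(\Sigma^\star)\sqrt{\frac{rd}N}\;e^{-K(1+\kappa)/16}.$$

If $K=K_0$, the inequality $s^2r\kappa\le1$ gives $K(1+\kappa)\ge\kappa N/(6C_0rd)$, and (4) follows. Otherwise $e^{-K/16}\le1/d$. The last display is then at most $s\operatorname{tr}(\Sigma^\star)/\sqrt N\le sS^2/\sqrt N$, which the first term of (4) absorbs.

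### 7.2 Case 2: small budget

Suppose that $K_0<4$. Then $24C_0rd\le N<12C_0(1+s^2r)rd$. Hence $s^2r>1$ and $\kappa N/(rd)\le24C_0$, so the exponential in (4) is bounded below by a constant.

Take $W=I$ and $m=\lfloor N/n\rfloor$, so that $\omega\lesssim s\sqrt{rd/N}$. If $\omega\le1/60$, compute only the pilot (1) and return it. By Lemma 1, its error is $O(\omega\operatorname{tr}\Sigma^\star)$ with the required probability. If $\omega>1/60$, return zero, whose error is at most $\operatorname{tr}\Sigma^\star\le60\,\omega\operatorname{tr}\Sigma^\star$. ∎

## 8 Proof of Theorem 2

Put $b=s/2$. Let $Z$ have density $f(z)=\frac{35}{32}(1-z^2)_+^3$, and define the noise by
$$1+\zeta=e^{bZ}/\mathbb Ee^{bZ}.$$
Then $\zeta$ is centered and lies in an interval of length at most $2\sinh b\le2s$, so Assumption 1 holds. Write $q_i=a_i^\top\Sigma^\star a_i$. When $q_i>0$, the $i$th response is equivalent to
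$$Y_i=-\log q_i+bZ_i.$$

In each part, we draw $\Sigma^\star$ from a prior and bound the average probability of a small error by $1/2$. It therefore suffices to consider deterministic strategies that make exactly $N$ queries.

Parts (a) and (c) use a version of the van Trees inequality that holds in probability.

**Proposition 3.** *Let $\vartheta$ be a random point of a Euclidean space with a Lipschitz, compactly supported density $\pi$. Let $O$ be an independent random variable that is disclosed to the estimator. Suppose that, for each $O$, the matrix $\Sigma^\star$ is a polynomial function of $\vartheta$, and that $q_i>0$ almost surely. Put*
$$J=\int\frac{|\nabla\pi|^2}\pi+\frac1{s^2}\sum_{i=1}^N\mathbb E|\nabla_\vartheta\log q_i|^2,$$
*where $a_i$ is held fixed in the gradient, and suppose that $J<\infty$. For every positive definite operator $D$ and every estimator $\hat\xi$,*
$$\mathbb P\big(|\hat\xi-D\vartheta|\le c\operatorname{tr}(D)/\sqrt J\big)\le\tfrac12.$$

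Part (b) needs a different argument, because the Fisher information of a query near the kernel can be arbitrarily large.

**Proposition 4.** *Let $r\le d/2$, and let $\Sigma^\star=\Pi$ be a uniformly random rank-$r$ orthogonal projector. For $0<\varepsilon<1/3$,*
$$\mathbb P\big(\|\widehat\Sigma-\Pi\|_F\le\varepsilon\sqrt r\big)\le\frac{C\kappa N+\log2}{r(d-r)\log(1/(3\varepsilon))}.$$

These are proved in Sections 8.1 and 8.2. We first deduce the theorem.

**Part (a).** Let $H$ be a symmetric operator on the range of $\Sigma_0$, drawn from the prior of Lemma 6. Set
$$\Sigma^\star=\Sigma_0+DH,\qquad DH=\Sigma_0^{1/2}H\Sigma_0^{1/2}.$$
Since $\|H\|_{\rm op}\le\frac12$, the matrix $\Sigma^\star$ lies in the stated neighborhood. A query in $\ker\Sigma_0$ has a known answer, so we may assume that none is made.

We then have $q_i=(a_i^\top\Sigma_0a_i)(1+v_i^\top Hv_i)$ for a unit vector $v_i$ determined by $a_i$. Thus $|\nabla_H\log q_i|\le2$, and $J\lesssim r^3+N/s^2$. The eigenvalues of $D$ are $\sqrt{\sigma_i(\Sigma_0)\sigma_j(\Sigma_0)}$ for $i\le j\le\operatorname{rank}\Sigma_0$. Hence $\operatorname{tr}D\ge S(\Sigma_0)^2/2$. Apply Proposition 3 to the orthogonal projection of $\widehat\Sigma-\Sigma_0$ onto the parameter space.

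**Part (b).** In Proposition 4, choose $\varepsilon$ so that the right side equals $\frac12$. Since $r(d-r)\ge\max\{1,rd/2\}$, this gives $\varepsilon\ge\frac1{12}e^{-4C\kappa N/(rd)}$.

**Part (c).** Draw $B\in\mathbb R^{r\times(d-r)}$ from the prior of Lemma 6, and let $O$ be an independent uniformly random orthogonal matrix. Set
$$\Sigma^\star=\tfrac12\,O\,[I_r\ \ B]^\top[I_r\ \ B]\,O^\top.$$
Its nonzero eigenvalues lie in $[\frac12,\frac58]$. Writing $O^\top a_i=(x,w)\in\mathbb R^r\times\mathbb R^{d-r}$, we have
$$|\nabla_B\log q_i|^2=\frac{4|w|^2}{|x+Bw|^2}.$$

Because $a_i$ is fixed, $(x,w)$ has a uniform direction, independent of $B$. The ratio is invariant under scaling, so we may take $(x,w)$ standard Gaussian. Anderson's inequality gives $\mathbb E|x+v|^{-2}\le\mathbb E|x|^{-2}=1/(r-2)$ for every fixed $v$. Hence $J\lesssim rd^2+Nd/(s^2r)$.

The upper right block of $O^\top\widehat\Sigma O$ estimates $B/2$. Apply Proposition 3 with $D=\frac12\mathrm{Id}$, whose trace is at least $rd/4$. ∎

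### 8.1 Proof of Proposition 3

Given $O$, the joint density of $(\vartheta,Y)$ is
$$p(\vartheta,Y)=\pi(\vartheta)\prod_i\frac1b\,f\Big(\frac{Y_i+\log q_i}b\Big).$$
For fixed $Y$, the queries are fixed, and the $i$th factor vanishes when $q_i$ is small. We extend that factor by zero to $q_i\le0$. Then $p(\cdot,Y)$ is Lipschitz with compact support.

The score is
$$\nabla_\vartheta\log p=\nabla\log\pi+\frac1b\sum_i\frac{f'}f(Z_i)\,\nabla_\vartheta\log q_i.$$
The variable $(f'/f)(Z)$ is centered and has finite variance. Given $(\vartheta,O)$, the summands are therefore martingale differences. It follows that $\mathbb E|\nabla_\vartheta\log p|^2\lesssim J$.

Fix $R>0$, and put $e=D\vartheta-\hat\xi$ and $v=e/\sqrt{R^2+|e|^2}$. Since $e^\top De\le|e|^2\operatorname{tr}D$,
$$\operatorname{div}_\vartheta v=\frac{\operatorname{tr}D}{(R^2+|e|^2)^{1/2}}-\frac{e^\top De}{(R^2+|e|^2)^{3/2}}\ge\frac{\operatorname{tr}D}{3R}\,\mathbf 1\{|e|\le R\}.$$
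Integration by parts in $\vartheta$, together with $|v|\le1$, gives
$$\mathbb E\operatorname{div}_\vartheta v=-\mathbb E\langle v,\nabla_\vartheta\log p\rangle\lesssim\sqrt J.$$
Hence $\mathbb P(|e|\le R)\lesssim R\sqrt J/\operatorname{tr}D$. ∎

### 8.2 Proof of Proposition 4

We run an auxiliary predictor alongside the strategy. It maintains a matrix $V\succ0$, whose fit to $\Pi$ is measured by
$$\Phi(V)=\log\det V-\frac dr\operatorname{tr}(\Pi V)+d.$$
Note that $\Phi(I)=0$. The first lemma says that a fixed $V$ rarely fits well.

**Lemma 2.** *For every fixed $V\succ0$, we have $\mathbb E\,e^{r\Phi(V)/2}\le1$. For every fixed matrix $A$, we have $\mathbb P(\|\Pi-A\|_F\le\varepsilon\sqrt r)\le(3\varepsilon)^{r(d-r)}$.*

The second lemma says that any information in a response beyond $C\kappa$ is matched by an improvement in the fit. Define
$$\psi(x)=e^{-x}-1+x,\qquad\Gamma(x,v)=\frac r4\big(\psi(bx)-\psi(bx-bv)\big).$$

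**Lemma 3.** *There are a positive probability density $h$ on $\mathbb R$ and a continuous function $\theta:\mathbb R\to\mathbb R$ such that*
$$\Lambda(x,z)=\log\frac{f(z)}{h(x+z)}-\Gamma\big(x,\theta(x+z)\big)$$
*is bounded above on $\mathbb R\times(-1,1)$, and $\mathbb E\Lambda(x,Z)\le C\kappa$ for every $x\in\mathbb R$.*

The lemmas are proved in Sections 8.2.1 and 8.2.2.

**Step 1: construct the predictor.** By induction on $i$, the law of $(\Pi,Y_1,\dots,Y_{i-1})$ is absolutely continuous with respect to the product of the uniform and Lebesgue measures, and $q_i>0$ almost surely. Here we use that a fixed nonzero vector lies in $\ker\Pi$ with probability zero.

Start from $V_0=I$, and set
$$\hat q_i=\frac rd\,a_i^\top V_{i-1}^{-1}a_i,\qquad u_i=\frac{Y_i+\log\hat q_i}b,\qquad V_i=V_{i-1}+\big(e^{b\theta(u_i)}-1\big)\frac{a_ia_i^\top}{a_i^\top V_{i-1}^{-1}a_i}.$$
Then $u_i=x_i+Z_i$, where $x_i=b^{-1}\log(\hat q_i/q_i)$ is independent of $Z_i$.

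The matrix $V_{i-1}^{-1/2}V_iV_{i-1}^{-1/2}$ has eigenvalues $e^{b\theta(u_i)},1,\dots,1$. Thus $V_i\succ0$, and
$$\Phi(V_i)-\Phi(V_{i-1})=b\theta(u_i)-\big(e^{b\theta(u_i)}-1\big)e^{-bx_i}=\frac4r\,\Gamma\big(x_i,\theta(u_i)\big).\tag{9}$$

**Step 2: change the measure.** The sequence $(u_i)$ recursively determines the responses, the queries, $V_N$ and $\widehat\Sigma$. Let $\mathbb Q$ be the law under which $\Pi$ is uniform and the $u_i$ are i.i.d. with density $h$, independent of $\Pi$. Then $d\mathbb P/d\mathbb Q=\prod_if(u_i-x_i)/h(u_i)$. By (9),
$$\sum_i\Lambda(x_i,Z_i)=\log\frac{d\mathbb P}{d\mathbb Q}-\frac r4\Phi(V_N).$$

Let $\mathcal E$ be the event in the proposition, and put $\mu=\frac12r(d-r)\log(1/(3\varepsilon))$. Under $\mathbb Q$, the pair $(V_N,\widehat\Sigma)$ is independent of $\Pi$. Cauchy–Schwarz and both parts of Lemma 2 therefore give
$$\mathbb E_{\mathbb P}\,e^{\mu\mathbf 1_{\mathcal E}-\sum_i\Lambda(x_i,Z_i)}\le\mathbb E_{\mathbb Q}\,e^{\mu\mathbf 1_{\mathcal E}+r\Phi(V_N)/4}\le\big(1+e^{2\mu}\mathbb Q(\mathcal E)\big)^{1/2}\le\sqrt2.$$
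The exponent on the left is bounded below, so Jensen's inequality applies. With Lemma 3, it gives $\mu\,\mathbb P(\mathcal E)\le C\kappa N+\frac12\log2$. ∎

#### 8.2.1 Proof of Lemma 2

Realize $\Pi$ as the projector onto the range of a standard Gaussian matrix $G\in\mathbb R^{d\times r}$. Orthogonal invariance gives $\mathbb E[GG^\top\mid\Pi]=d\,\Pi$. By Jensen's inequality and a Gaussian integral,
$$\mathbb E\,e^{r\Phi(V)/2}=(\det V)^{r/2}\,\mathbb E\,e^{-\frac d2\operatorname{tr}(\Pi(V-I))}\le(\det V)^{r/2}\,\mathbb E\,e^{-\frac12\operatorname{tr}(G^\top(V-I)G)}=1.$$

The second claim is a standard volume estimate, which we derive from the first. We may assume that some rank-$r$ projector $\Pi_0$ lies within $\varepsilon\sqrt r$ of $A$. On the event in question,
$$\operatorname{tr}(\Pi(I-\Pi_0))=\tfrac12\|\Pi-\Pi_0\|_F^2\le2\varepsilon^2r.$$
Put $p=r/d$ and $V=p\,\Pi_0+\frac{1-p}{2\varepsilon^2}(I-\Pi_0)$. On the same event, $\operatorname{tr}(\Pi V)\le r$, so $\Phi(V)\ge\log\det V$. By Markov's inequality, the event has probability at most $(\det V)^{-r/2}$. Finally, since $d\le2(d-r)$,
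$$\det V=\big(p^p(1-p)^{1-p}\big)^d(2\varepsilon^2)^{-(d-r)}\ge2^{-d}(2\varepsilon^2)^{-(d-r)}\ge(3\varepsilon)^{-2(d-r)}.\qquad∎$$

#### 8.2.2 Proof of Lemma 3

Put $\beta=rb^2/4=s^2r/16$. Since $\log(1+1/\beta)\le16\kappa$, it suffices to prove the bound $C\log(1+1/\beta)$.

The function $\psi$ is convex, vanishes at zero, and satisfies $\psi(x)\ge\frac13(x^2\wedge|x|)$. In particular, it is superadditive on each half-line. Hence $\Gamma(x,\cdot)$ is concave, and
$$\Gamma(x,v)\ge\frac r4\psi(bv)\ge\frac\beta3(v^2\wedge|v|)\qquad\text{whenever $v$ lies between $0$ and $x$.}\tag{10}$$

Define
$$h_0(u)=\frac1{2(1+|u|)^2},\qquad\theta_0(u)=\operatorname{sign}(u)(|u|-1)_+.$$
For $|z|<1$, the value $\theta_0(x+z)$ lies between $0$ and $x$. Writing $\nu=|\theta_0(x+z)|$, we also have
$$\log\frac{f(z)}{h_0(x+z)}\le1+2\log(2+\nu).\tag{11}$$
We will choose absolute constants $A\ge1$ and then $\beta_0\ge2A$.

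**Case 1: $\beta\le\beta_0$.** Take $h=h_0$ and $\theta=\theta_0$. We have $\nu^2\wedge\nu\ge\nu-1$ and $2+\nu\le(2+6/\beta)e^{\beta\nu/6}$. Thus (10) and (11) give the pointwise bound
$$\Lambda(x,z)\le1+\beta/3+2\log(2+6/\beta)\le C\log(1+1/\beta).$$

**Case 2: $\beta>\beta_0$.** Put $\delta=A/\beta\le\frac12$, and take
$$h=(1-\delta)f+\delta h_0,\qquad\theta(u)=\tfrac12\theta_0(u)+\tfrac12\delta\,[u]_4.$$
By concavity,
$$\Gamma(x,\theta(u))\ge\tfrac12\Gamma(x,\theta_0(u))+\tfrac12\Gamma(x,\delta[u]_4).\tag{12}$$

*Large prediction errors.* Suppose that $|x|>3$. Then $\nu\ge1$, and $\delta[x+z]_4$ lies between $0$ and $x$. By (10)–(12),
$$\Lambda(x,z)\le\log\beta+1+2\log(2+\nu)-\beta\nu/6.$$
This is nonpositive when $\beta_0$ is large enough.

*Small prediction errors.* Suppose that $|x|\le3$, so that $|x+z|\le4$. On $[-4,4]$ we have $h\ge\max\{f/2,\delta/50\}$. Since $\Gamma$ is bounded on bounded sets, $\Lambda$ is bounded above. It remains to estimate the two terms of $\mathbb E\Lambda(x,Z)$.

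Let $\ell(u)=(1-u^2)_+$. This function is $2$-Lipschitz, so
$$|f(u-x)-f(u)|\lesssim|x|\,\ell(u)^2+|x|^3.$$
The left side vanishes outside $[-4,4]$. We also have $(f-h)^2/h\le2\delta^2f+\delta h_0$. Bounding relative entropy by the chi-square divergence gives
$$\mathbb E\log\frac{f(Z)}{h(x+Z)}\le2\int\frac{(f(\cdot-x)-f)^2}h+2\int\frac{(f-h)^2}h\le C\Big(x^2+\frac{x^6}\delta+\delta\Big).\tag{13}$$

We next bound the two terms of (12) from below. For $0\le v\le1$, we have $f(1-v)\ge v^3$. Hence the event $\operatorname{sign}(x)Z\ge1-|x|/3$ has probability at least $cx^4$. On this event, $2|x|/3\le\nu\le3$. So (10) gives
$$\mathbb E\,\Gamma(x,\theta_0(x+Z))\ge c\beta x^6=cA\,x^6/\delta.$$

For $|v|\le2$, Taylor's theorem gives $\Gamma(x,v)\ge\frac r4\,bv\,\psi'(bx)-C\beta v^2$. Also, $bx\,\psi'(bx)\ge c\,b^2x^2$ because $|bx|\le\frac32$. Since $\mathbb EZ=0$,
$$\mathbb E\,\Gamma(x,\delta(x+Z))\ge c\beta\delta x^2-C\beta\delta^2=cAx^2-CA\delta.$$

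Combining these estimates with (12) and (13), we obtain
$$\mathbb E\Lambda(x,Z)\le(C-cA)\Big(x^2+\frac{x^6}\delta\Big)+C(1+A)\delta,$$
where $c$ and $C$ do not depend on $A$. Choose $A\ge C/c$. The right side is then $O(1/\beta)$, which is $O(\log(1+1/\beta))$ because $\beta\ge1$. ∎

## 9 Proof of Corollary 2

Put $x=N/(rd)\ge1$, and note that
$$\frac{sr^2}{\sqrt N}=\sqrt r\,\sqrt{\frac{s^2r}x}\,\sqrt{\frac rd}.$$

**Upper bound.** If $x\ge s^2r$, then $sr^2/\sqrt N\le\sqrt r$. Apply Corollary 1 with $t=3$, using $S\le r$ and $s\operatorname{tr}(\Sigma^\star)\sqrt{rd/N}\le\sqrt r$. If $x<s^2r$, then $\kappa x\le1$. The zero estimate has error at most $\sqrt r\le e\sqrt r\,e^{-\kappa x}$.

**Lower bound.** Theorem 2(a), with $\Sigma_0$ equal to $\frac23$ times a rank-$r$ projector, gives the first term. If $r\le d/2$, Theorem 2(b) gives the second. If $r>d/2$, the second term is dominated by the first, since Bernoulli's inequality gives
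$$\sqrt r\,e^{-\kappa x}\le\frac{\sqrt r}{1+x/(s^2r)}\le\sqrt2\,\Big(\frac{sr^2}{\sqrt N}\wedge\sqrt r\Big).\qquad∎$$

## References

[1] A. Xu, A. D. McRae, J. Wang, M. Davenport and A. Pananjady. Perceptual adjustment queries and an inverted measurement paradigm for low-rank metric learning. *NeurIPS*, 2023. arXiv:2309.04626.

[2] J. Davis, B. Kulis, P. Jain, S. Sra and I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.

[3] T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.*, 2015.

[4] Y. Chen, Y. Chi and A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inform. Theory*, 2015.

[5] R. Kueng, H. Rauhut and U. Terstiege. Low rank matrix recovery from rank one measurements. *Appl. Comput. Harmon. Anal.*, 2017.

[6] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[7] J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Ann. Statist.*, 2021.

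[8] G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[9] W. Kotłowski and G. Neu. Bandit principal component analysis. *COLT*, 2019.

[10] M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

[11] R. Gill and S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 2000.

[12] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[13] A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

[14] U. Keskin, J. Luo, M. Majid and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

[15] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke. When does adaptivity help for quantum state learning? *FOCS*, 2023.

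[16] S. Flammia and R. O'Donnell. Quantum chi-squared tomography and mutual information testing. arXiv:2305.18519, 2023.

[17] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Background and preliminary results

### A.1 Gaussian polynomials and sub-Gaussian variables

A polynomial $F$ of degree at most two in a Gaussian vector satisfies $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$ for $p\ge2$ [17, Theorem 5.10].

We call $X$ sub-Gaussian with variance proxy $v$ if $\mathbb Ee^{uX}\le e^{vu^2/2}$ for all $u$. Such a variable is centered and satisfies $\|X\|_{L^p}\lesssim\sqrt{pv}$ for $p\ge1$ [19, Proposition 2.5.2].

**Lemma 4.** *Let $X_1,\dots,X_k$ be independent and sub-Gaussian with variance proxies $v_1,\dots,v_k$. With probability at least $1-e^{-t}$,*
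$$\sum_iX_i^2\le2\sum_iv_i+4t\max_iv_i.$$

*Proof.* Put $u=1/(4\max_iv_i)$, and let $g$ be an independent standard normal variable. Then
$$\mathbb Ee^{uX_i^2}=\mathbb Ee^{\sqrt{2u}\,gX_i}\le(1-2uv_i)^{-1/2}\le e^{2uv_i}.$$
Multiply over $i$ and apply Markov's inequality. ∎

### A.2 Weighted Gaussian outer products

The following covering argument also appears in the proof of [1, Lemma 1].

**Lemma 5.** *Let $(R_i,g_i)$, $i\le n$, be i.i.d. pairs with $g_i\sim\mathcal N(0,I_d)$, $|R_i|\le\tau$ and $\|R_i\|_{L^4}\le v$. The variable $R_i$ may depend on $g_i$. Fix $\alpha\in\{0,1\}$, and put $X_i=R_i(g_ig_i^\top-\alpha I)$. With probability at least $1-2\cdot9^de^{-t}$,*
$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|_{\rm op}\lesssim v\sqrt{\frac tn}+\frac{\tau t}n.$$
*In particular, for independent signs $\epsilon_i$ and $n\ge d$, we have $\mathbb E\|n^{-1}\sum_i\epsilon_ig_ig_i^\top\|_{\rm op}\lesssim\sqrt{d/n}$.*

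*Proof.* For a unit vector $e$ and an integer $p\ge2$, Cauchy–Schwarz and hypercontractivity give
$$\mathbb E|e^\top X_1e|^p\le\tau^{p-2}v^2(Cp)^p\le\frac{p!}2(Cv)^2(C\tau)^{p-2}.$$
Under this moment condition, Bernstein's inequality [18, Theorem 2.10] bounds the deviation in direction $e$ by $C(v\sqrt{t/n}+\tau t/n)$, except with probability $2e^{-t}$. Take a union bound over a $\frac14$-net of the sphere with at most $9^d$ points. The operator norm is at most twice the maximum over this net. The last claim follows by integrating the tail. ∎

### A.3 A prior on the operator norm ball

We use a smoothed form of the truncated Gaussian prior of [15].

**Lemma 6.** *Consider the space of symmetric $k\times k$ matrices, or the space of $k_1\times k_2$ matrices with $k_1,k_2\le k$. Give it the Frobenius inner product, and let $p$ be its dimension. This space carries a Lipschitz density $\pi$, supported on $\{\|H\|_{\rm op}\le\frac12\}$, with $\int|\nabla\pi|^2/\pi\lesssim pk$.*

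*Proof.* A standard Gaussian element $G$ of the space satisfies $\mathbb E\|G\|_{\rm op}\lesssim\sqrt k$. For small $c$, the density $\varphi$ of $cG/\sqrt k$ therefore gives mass at least $\frac12$ to $\{\|H\|_{\rm op}\le\frac14\}$.

Let $\chi(H)=(2-4\|H\|_{\rm op})_+\wedge1$, which is $4$-Lipschitz, and take $\pi$ proportional to $\chi^2\varphi$. The normalizing constant is at least $\frac12$, so
$$\int\frac{|\nabla\pi|^2}\pi\le16\int|\nabla\chi|^2\varphi+4\int\frac{|\nabla\varphi|^2}\varphi\lesssim pk.\qquad∎$$
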